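# THE NUMBER OF OPTIMAL TERMINATIONS OF A MULTICLASS DECISION TREE AS PRIOR PROBABILITIES AND LOSSES VARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A labelled binary decision tree with $m$ nodes has been grown for $c\le m+1$ classes and is held fixed. Its optimal termination (pruning) depends on the prior probabilities and losses. We count the terminations which occur as these vary.

For arbitrary class distributions and tree shapes there are at most $(3m/(c-1))^{3.33(c-1)}$, and there can be at least $(m/(4(c-1)))^{c-1}$. For fixed $c$ they can be listed in polynomial time. The bounds previously available for general $c$ and real-valued class measures were quasipolynomial. A bound of the same form holds when the labels also follow the priors and losses. For three classes, fixed labels and logarithmic depth, the worst case is quadratic up to a logarithmic factor.

The method also shows that a polytope in $\mathbb R^D$, given by a formula in $s$ points using Minkowski sums and convex hulls of unions, has at most $s^{6D}$ nonempty faces. This answers a question of Eppstein.

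## I. INTRODUCTION

This chapter poses the counting problem and describes what is known about it. An outline and a list of results follow.

### 1.1 Statement of the Problem and Previous Work

Gelfand [1] designs a classifier for $c\ge2$ classes in two steps. A binary decision tree $T_0$ is grown, in which each node $t$ has a box $B_t$ and a label $c_t$. The tree is then terminated. A *termination* of $T_0$ is a tree obtained by deleting all descendants of some of its nodes.

Let class $i$ have probability measure $\mu_i$, prior probability $\pi_i>0$ and misclassification loss $\ell_i>0$. Put $w_i=\ell_i\pi_i$. The risk of a termination $T$ is

$$R_w(T)=\sum_{t\text{ terminal in }T}q_t(w),\qquad q_t(w)=\sum_{i\ne c_t}w_i\,\mu_i(B_t).\tag{1.1}$$

By Theorem 3.1 of [1], exactly one termination of minimum risk has the fewest nodes, and one upward pass through $T_0$ finds it. We denote it by $T_*(w)$. Scaling $w$ has no effect, so we take $w$ in the open simplex $\Delta$, of dimension $k=c-1$.

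Priors and losses are often unknown when a classifier is designed, and they may change while it is in use. We therefore ask how many different classifiers the termination step can produce from one tree. That is, how large can

$$N(T_0)=\#\{T_*(w):w\in\Delta\}\tag{1.2}$$

be? A tree with $m$ nodes can have exponentially many terminations. Earlier work gives the following information.

(1) *One parameter.* The optimal subtrees for a varying penalty per terminal node are nested (Breiman et al. [2]). For arbitrary node costs which are affine in one parameter, the optimal cost has $O(m)$ breakpoints (Carlson and Eppstein [3]). This covers $c=2$. The underlying fact is that the vertex counts of convex polygons are subadditive under Minkowski sum and under convex hull of the union. This fact is also used by Eppstein [4] and by Hrubeš and Yehudayoff [5].

(2) *Several parameters.* In three or more dimensions a Minkowski sum can multiply vertex counts. Eppstein [4, Sections 1.4 and 2] notes that each of the two operations alone gives polynomial complexity, with exponent linear in the dimension. He leaves open whether the same is true when they are mixed.

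(3) *Shortest paths.* Terminations are paths in an acyclic graph, in which each tree node is an arc spanning its terminal descendants. Bounds for shortest paths with several parameters therefore apply [6], [7], [8]. The best of these gives $m^{O(k\log m)}$ (Chillara, Gajjar and Raja [8]). No bound for general graphs can be polynomial, even with one parameter (Carstensen [9]).

(4) *Integer data.* If the $\mu_i$ are empirical measures of $n$ test vectors, there are at most $(n+1)^c$ vectors of error counts, so $N(T_0)\le(n+1)^c$. Lattice polytope bounds refine estimates of this kind (Pachter and Sturmfels [10]). They give nothing for the true measures, or in the limit $n\to\infty$ studied in [1].

### 1.2 Chapter-by-Chapter Summary

In Chapter 2, a counting theorem is proved for expressions built from sums and choices. Two known devices are alternated. The first, due to Brent [11], replaces an expression by a few of half the size. The second, a variant of a theorem of Weibel [12], reduces a count for many expressions to counts for $k$ of them at a time. The new step is to run the induction on lists of $k$ expressions. Each halving then costs only a factor $10^k$, whatever the size.

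In Chapter 3, the theorem is applied to tree termination, with fixed and with varying labels, and a lower bound is constructed. In Chapter 4, a sharper bound is derived for three classes. In Chapter 5, we state what remains open.

### 1.3 Contributions

(1) For every fixed number of classes, $N(T_0)$ is polynomial in $m$. For $m\ge8k$ the worst case of $\log N(T_0)$ is $\Theta(k\log(m/k))$, with absolute constants. The same is true when labels are recomputed for each $w$ (Theorems 3.1 to 3.3).

(2) Eppstein's question has an affirmative answer, for faces of all dimensions (Theorem 2.2).

(3) For three classes and fixed labels, a tree of depth $h\ge1$ with $L$ terminal nodes has $N(T_0)\le2hL^2$. Balanced trees can have $N(T_0)>L^2/16$ (Section 4.2).

## II. COUNTING OPTIMAL SELECTIONS

The problem of Chapter 1 concerns trees, but the pieces which arise in the induction are more general. This chapter defines those pieces and bounds the number of their optima.

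### 2.1 Expression Notation

We are given a finite set of *items*. Item $e$ has a cost $f_e(x)$ which is an affine function of $x\in\mathbb R^k$, $k\ge1$. An *expression* $F$ and its family of *selections* $\mathrm{Sel}(F)$ are defined recursively.

(1) An item $e$ is an expression. Its only selection is $\{e\}$.

(2) If $F$ and $G$ are expressions with no common item, then $F\vee G$ is an expression. Its selections are those of $F$ together with those of $G$.

(3) Under the same condition $F\oplus G$ is an expression. Its selections are the sets $S\cup S'$ with $S\in\mathrm{Sel}(F)$ and $S'\in\mathrm{Sel}(G)$.

The *size* of an expression is its number of items. To break ties, fix numbers $\rho_e$ whose subset sums are all distinct. Let $\mathrm{opt}_F(x)$ be the selection $S$ for which

$$\Big(\sum_{e\in S}f_e(x),\ \sum_{e\in S}\rho_e\Big)\tag{2.1}$$

is lexicographically least. Since (2.1) is additive,

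$$\mathrm{opt}_{F\oplus G}(x)=\mathrm{opt}_F(x)\cup\mathrm{opt}_G(x).\tag{2.2}$$

A function on $\mathbb R^k$ is a *convex partition* if it takes finitely many values, each on a convex set. The function $\mathrm{opt}_F$ is a convex partition, because the condition that one selection beats another is a strict or weak linear inequality in $x$.

For functions $g_1,\dots,g_r$, let $V(g_1,\dots,g_r)$ be the number of values of the tuple $(g_1(x),\dots,g_r(x))$. For the empty list $V=1$. For a list of expressions, $V$ refers to their functions $\mathrm{opt}$.

### 2.2 Two Lemmas

The first lemma is a variant of Corollary 2 of Weibel [12] which needs no general position assumption. The use of Helly's theorem to select $k$ determining constraints is standard (cf. Amenta [13]).

**Lemma 2.1**

If $g_1,\dots,g_r$ are convex partitions of $\mathbb R^k$, then

$$V(g_1,\dots,g_r)\le\sum_{I\subset\{1,\dots,r\},\ |I|\le k}V(g_i:i\in I).\tag{2.3}$$

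**Proof**

Choose a finite set $W$ on which the tuple takes all of its values. Let $K_i(b)$ be the convex hull of $\{x\in W:g_i(x)=b\}$. This set is compact, and $g_i=b$ throughout it.

Let $a=(a_1,\dots,a_r)$ be a value of the tuple. The sets $K_i(a_i)$ have a common point in $W$. For $I\subset\{1,\dots,r\}$, let $x(I,a)$ be the unique point of least Euclidean norm in $\bigcap_{i\in I}K_i(a_i)$, with $x(\emptyset,a)=0$. It depends only on $I$ and $(a_i)_{i\in I}$. Let $x^*=x(\{1,\dots,r\},a)$.

We claim that $x^*=x(I,a)$ for some $I$ with $|I|\le k$. If $x^*=0$, take $I=\emptyset$. Otherwise, the sets $K_i(a_i)$ and the open ball $\{\|x\|<\|x^*\|\}$ have empty intersection. By Helly's theorem, some $k+1$ or fewer of these convex sets have empty intersection. The ball must be one of them. Let $I$ index the others. Their intersection contains $x^*$ and no point of smaller norm, which proves the claim.

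Now $a_i=g_i(x^*)$ for every $i$. Thus $a$ can be recovered from $I$ and $(a_i)_{i\in I}$. The right side of (2.3) counts the possibilities for these data. ∎

The second lemma is a form of Brent's decomposition of arithmetic expressions [11]. For a list $\mathcal L=(G_1,\dots,G_r)$ of expressions with disjoint item sets, write $|\mathcal L|=r$ and $\mathrm{Sel}(\mathcal L)=\mathrm{Sel}(G_1\oplus\dots\oplus G_r)$.

**Lemma 2.2**

Let $F$ have size $n\ge2$. There are lists $\mathcal L_1,\dots,\mathcal L_u$ of expressions in the items of $F$ such that

(1) within each list the expressions have disjoint item sets, and each has size at most $n/2$;

(2) $\mathrm{Sel}(F)=\bigcup_j\mathrm{Sel}(\mathcal L_j)$;

(3) $\sum_j2^{|\mathcal L_j|}\le10$.

**Proof**

Starting from $F$, pass to an operand of size greater than $n/2$ for as long as one exists. We reach a subexpression $P$ of size greater than $n/2$ whose two operands $P_1,P_2$ have size at most $n/2$.

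For each subexpression $Q$ containing $P$ we construct $A$ and $B$ such that

$$\mathrm{Sel}(Q)=\mathrm{Sel}(A\oplus P)\cup\mathrm{Sel}(B).\tag{2.4}$$

Each of $A$ and $B$ is either absent or an expression in the items of $Q$ outside $P$. They may share items with each other. An absent $A$ has the single selection $\emptyset$, and an absent $B$ has no selections.

For $Q=P$ both are absent. In passing from $Q$ to $Q\vee H$, keep $A$ and replace $B$ by $B\vee H$, or by $H$ if $B$ is absent. In passing to $Q\oplus H$, replace $A$ by $A\oplus H$, or by $H$ if $A$ is absent, and replace $B$ by $B\oplus H$ if $B$ is present. Both steps preserve (2.4).

At $Q=F$, each of $A$ and $B$ has size less than $n/2$. Take the lists

$$\begin{array}{ll}(B),\ (A,P_1,P_2)&\text{if }P=P_1\oplus P_2,\\[2pt](B),\ (A,P_1),\ (A,P_2)&\text{if }P=P_1\vee P_2.\end{array}\tag{2.5}$$

Omit the entry $A$ if it is absent, and the list $(B)$ if $B$ is absent. The sums in (3) are at most $2+8$ and $2+4+4$. ∎

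By (2) and (2.2), for each $x$ there is an index $j$ such that

$$\mathrm{opt}_F(x)=\bigcup_{G\in\mathcal L_j}\mathrm{opt}_G(x).\tag{2.6}$$

### 2.3 The Counting Theorem

From here on, $\gamma=\log_210<3.33$.

**Theorem 2.1**

Let $F$ be an expression of size $s$ with costs affine in $k$ parameters. Then $V(F)\le s^{\gamma k}$. If $s\ge k$, then also

$$V(F)\le(3s/k)^{\gamma k}.\tag{2.7}$$

**Proof**

For real $\tau\ge1$, let $M(\tau)$ be the maximum of $V$ over all lists of at most $k$ expressions, each of size at most $\tau$. For a list $\mathcal L$ of any length whose expressions have size at most $\tau$, Lemma 2.1 gives

$$V(\mathcal L)\le2^{|\mathcal L|}M(\tau).\tag{2.8}$$

We have $M(\tau)=1$ for $\tau<2$. Let $\tau\ge2$, and let $F_1,\dots,F_r$, $r\le k$, have size at most $\tau$. Let $\mathcal L_{i,j}$ be the lists which Lemma 2.2 gives for $F_i$. If $F_i$ is a single item, use the one list $(F_i)$.

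By (2.6), the tuple of optima of $F_1,\dots,F_r$ at $x$ is determined by indices $j_1,\dots,j_r$ and by the optima at $x$ of the expressions in $\mathcal L_{1,j_1},\dots,\mathcal L_{r,j_r}$. Applying (2.8) to the concatenation of these lists,

$$V(F_1,\dots,F_r)\le\sum_{j_1,\dots,j_r}\Big(\prod_{i=1}^r2^{|\mathcal L_{i,j_i}|}\Big)M(\tau/2)\le10^kM(\tau/2).\tag{2.9}$$

Hence

$$M(\tau)\le10^{k\lfloor\log_2\tau\rfloor}\le\tau^{\gamma k},\tag{2.10}$$

which proves the first assertion.

For (2.7), put $\tau=s/k$ and begin with the list $(F)$. While the list contains an expression of size greater than $\tau$, replace the first such expression by one of its lists from Lemma 2.2. Follow every choice as a separate branch.

On any branch, an expression of size $n>\tau$ gives rise to at most $2n/\tau-1$ replacements in all. This follows by induction on $n$, since its pieces have size at most $n/2$ and total size at most $n$. If no piece is larger than $\tau$, the count is $1$. If one is, the count is at most $n/\tau$. If two or more are, it is at most $1+2n/\tau-2$.

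Each branch therefore has at most $2k-1$ replacements. A replacement multiplies $2^{|\mathcal L|}$, summed over the choices, by at most $10/2=5$. So the sum of $2^{|\mathcal L|}$ over the final lists is at most $2\cdot5^{2k-1}\le25^k$.

By (2.6), $\mathrm{opt}_F(x)$ is always the union of the optima of one final list. From (2.8) and (2.10),

$$V(F)\le25^k(s/k)^{\gamma k}.$$

Since $3^\gamma>25$, this gives (2.7). ∎

**Corollary 2.1**

For fixed $k$, the values of $\mathrm{opt}_F$ on $\mathbb R^k$, or on an open simplex, can be listed with $s^{O(k)}$ arithmetic operations.

**Proof**

We compute the list for every subexpression, working upward. An optimum of $G\vee H$ is an optimum of $G$ or of $H$, and an optimum of $G\oplus H$ is given by (2.2). This yields at most $2s^{2\gamma k}$ candidates, among which is the optimum at every point of the domain.

A candidate is kept if it beats all other candidates somewhere in the domain. This is a system of strict and weak linear inequalities. Maximizing a common slack in the strict ones turns it into a linear program in $k+1$ variables. In fixed dimension a linear program is solved in time linear in the number of constraints (Megiddo [14]). ∎

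### 2.4 Polytopes

**Theorem 2.2**

Let a polytope in $\mathbb R^D$, $D\ge2$, be given by a formula whose operations are Minkowski sum and convex hull of the union, and whose inputs are $s$ points, counted with repetition. Then it has at most $2s^{\gamma(D-1)}$ vertices and at most $s^{6D}$ nonempty faces.

**Proof**

Regard each input $p_e$ as a separate item, and the two operations as $\oplus$ and $\vee$. This gives an expression $F$, and the polytope is the convex hull of the points $\sum_{e\in S}p_e$, $S\in\mathrm{Sel}(F)$.

Each vertex is the unique minimizer of a linear functional whose last coefficient is $1$ or $-1$. For either sign, the item costs are affine in the other $D-1$ coefficients. Theorem 2.1 gives the vertex bound.

For the faces, take $k=D$ and $f_e(x)=x\cdot p_e$. Let $\mathrm{Opt}_F(x)$ be the set of all selections of least cost, with no tie breaking. Every nonempty face is determined by a value of $\mathrm{Opt}_F$. Each value is taken on a set defined by linear equations and strict linear inequalities, so $\mathrm{Opt}_F$ is a convex partition.

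Let $J$ be the nonempty set of lists in (2.5) which attain the least cost at $x$. Then $\mathrm{Opt}_F(x)$ is determined by $J$ and by $\mathrm{Opt}_G(x)$ for the distinct expressions $G$ in those lists. Let $r(J)$ be the number of these expressions. In the two cases of (2.5), $\sum_J2^{r(J)}$ is at most

$$2+8+16=26\qquad\text{and}\qquad2+4+4+8+8+8+16=50.$$

Thus (2.9) holds for $\mathrm{Opt}$ with $50$ in place of $10$. It follows that $\mathrm{Opt}_F$ takes at most $50^{D\log_2s}\le s^{6D}$ values. ∎

## III. TREE TERMINATION

Chapter 2 bounded the number of optimal selections of an expression. This chapter returns to decision trees. Upper bounds are given first, followed by a lower bound and some consequences. Throughout, $T_0$ has $m$ nodes and $k=c-1$.

### 3.1 Fixed Labels

**Theorem 3.1**

Let $m\ge k$. For any class measures and any labels,

$$N(T_0)\le(3m/k)^{\gamma k}.\tag{3.1}$$

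For fixed $c$, the trees $T_*(w)$, $w\in\Delta$, can be listed with $m^{O(c)}$ arithmetic operations from the numbers $\mu_i(B_t)$.

**Proof**

Take the nodes as items, with costs $q_t(w)$. After substituting $w_c=1-w_1-\dots-w_k$, these are affine in $k$ parameters. Put $F_t=t$ if $t$ is terminal in $T_0$. If $t$ has daughters $t'$ and $t''$, put

$$F_t=t\vee(F_{t'}\oplus F_{t''}).\tag{3.2}$$

The expression at the root has size $m$. Its selections are exactly the sets of terminal nodes of the terminations of $T_0$.

Number the nodes $j=1,\dots,m$ and put $\rho_j=1+2^{-j}$. The subset sums are distinct, and a set with fewer elements has a smaller sum. The optimal selection is therefore the set of terminal nodes of $T_*(w)$. Apply Theorem 2.1 and Corollary 2.1. ∎

### 3.2 Labels Which Depend on Priors and Losses

In [1, (2.36)] a node is labelled by a class which maximizes $w_i\hat\mu_i(B_t)$, where in practice $\hat\mu_i$ is estimated from the training sample. Suppose the labels are recomputed in this way for each $w$, with ties going to the smallest index, and the tree is then terminated by (1.1). Let $N'(T_0)$ be the number of labelled trees which result. The measures $\hat\mu_i$ are arbitrary.

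**Theorem 3.2**

If $m\ge k$, then

$$N'(T_0)\le\binom{m+k}{k}(3m/k)^{\gamma k}\le(4m/k)^{(\gamma+1)k}.\tag{3.3}$$

**Proof**

We show that at most $\binom{m+k}{k}$ labellings of $T_0$ occur. This count is familiar from tropical convexity (Develin and Sturmfels [15]). We give the argument in order to cover ties.

Suppose a node has label $i$ at $w$ and label $j\ne i$ at $w'$. Write $a_i=\hat\mu_i(B_t)$ and $a_j=\hat\mu_j(B_t)$. A box of zero measure for every class always has label 1, so here $a_i,a_j>0$. We have $w_ia_i\ge w_ja_j$ and $w'_ja_j\ge w'_ia_i$, and the tie rule makes one of these strict. Hence

$$w'_j/w_j>w'_i/w_i.\tag{3.4}$$

Sum the ratio $w'_{c_t}/w_{c_t}$ over all nodes $t$, once with the labels at $w$ and once with the labels at $w'$. If the labellings differ, (3.4) shows that the second sum is larger. Two different labellings therefore cannot use each class the same number of times. There are $\binom{m+k}{k}$ possible vectors of label counts.

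Theorem 3.1 applies to each labelling, which gives the first inequality. The second follows from $\binom{m+k}{k}\le(2em/k)^k$ and $2e\cdot3^\gamma<400=4^{\gamma+1}$. ∎

### 3.3 A Lower Bound

**Theorem 3.3**

For every $c\ge2$ and $r\ge1$ there are measures on the real line and a tree with $4kr-1$ nodes such that $N(T_0)$ and $N'(T_0)$ are both at least $(r+1)^k$.

**Proof**

Take any binary tree with $kr$ terminal nodes, indexed by $1\le i\le k$ and $1\le j\le r$. Give node $(i,j)$ two daughters $a_{ij}$ and $b_{ij}$, and realize the boxes as intervals. Label $a_{ij}$ with class $i$, and all other nodes with class $c$. Let

$$\mu_i(B_{a_{ij}})=\frac1r,\qquad\mu_c(B_{a_{ij}})=\frac{j}{kr(r+1)},\qquad\mu_c(B_{b_{ij}})=\frac1{2kr}.\tag{3.5}$$

These account for all the mass of each class. The risk of a termination is

$$R_w(T)=\sum_{i\le k}w_i-\frac1r\sum_{a_{ij}\in T}\Big(w_i-\frac{j\,w_c}{k(r+1)}\Big).\tag{3.6}$$

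Any subset of the $a_{ij}$ can be the set retained by a termination. Thus $T_*(w)$ contains $a_{ij}$ exactly when $w_i/w_c>j/(k(r+1))$. As the $k$ ratios $w_i/w_c$ range independently over $(0,1/k)$, we obtain $(r+1)^k$ trees.

Now let $\hat\mu_i=\mu_i$ for $i\le k$, and let $\hat\mu_c$ give mass $1/(kr)$ to each box $B_{b_{ij}}$. When all ratios are below $1/k$, the rule of Section 3.2 gives exactly the labels above. The same trees are therefore counted by $N'(T_0)$. ∎

For $m\ge4k$, take $r=\lfloor m/(4k)\rfloor$. The largest $N(T_0)$ over trees with at most $m$ nodes then satisfies

$$\Big(\frac m{4k}\Big)^k\le\max N(T_0)\le\Big(\frac{3m}k\Big)^{\gamma k}.\tag{3.7}$$

For $m\ge8k$ its logarithm is $\Theta(k\log(m/k))$. By (3.3), so is that of the largest $N'(T_0)$.

### 3.4 Consequences

**Choosing the Weights from Data**

Fix $T_0$, its labels, and the measures used to terminate it, with $m\ge k$. Draw a further independent sample of $n$ vectors from each class. By (3.1), Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every class error rate of every $T_*(w)$ is estimated to within

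$$\sqrt{\frac{\gamma k\ln(3m/k)+\ln(2c/\delta)}{2n}}.\tag{3.8}$$

The same sample may therefore be used to choose $w$, by any criterion, and to evaluate the result.

**Other Cost Functions**

Theorem 3.1 uses only that the node costs are affine in the parameters. It applies to a full loss matrix, or with an added penalty per terminal node, if $k$ is taken to be the number of free parameters.

Nonadditive costs can also be treated. Attach a vector $v_t\in\mathbb R^D$ to each node, and let the cost of $T$ be $\varphi(\sum v_t)$, where the sum is over terminal nodes and $\varphi$ is concave. The minimum is attained at a vertex of the convex hull of these sums. Corollary 2.1, with costs $x\cdot v_t$, lists a termination for every vertex. For fixed $D$, an exact minimizer is thus found with polynomially many operations and evaluations of $\varphi$.

## IV. THREE CLASSES

The exponents in (3.7) differ by the factor $\gamma$. This chapter closes the gap for three classes, fixed labels and trees of logarithmic depth. We first count the optimal terminations along a convex curve, and then those in the whole triangle.

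### 4.1 Weights on a Convex Curve

We extend $T_*(w)$ to the closed triangle $\bar\Delta$ by the rule in the proof of Theorem 3.1. The same notation is used for any subtree or termination of $T_0$, with its inherited node costs. By additivity, if $T_*(w)$ contains a node, then the part of $T_*(w)$ below that node is the optimal termination of the subtree rooted there.

Fix points $w^{(1)},\dots,w^{(n)}$ in order around the boundary of a compact convex subset of $\bar\Delta$. If the set is a segment, order them along it. For a tree $T$, let $y(T)+1$ be the number of distinct trees among $T_*(w^{(1)}),\dots,T_*(w^{(n)})$.

**Lemma 4.1**

If $T$ has $L$ terminal nodes, then

(1) the sequence $T_*(w^{(1)}),\dots,T_*(w^{(n)})$ changes value at most $2y(T)$ times;

(2) $y(T)\le L(L-1)$.

**Proof**

(1) For four of the points in order, the segment from the first to the third meets the segment from the second to the fourth. Since $T_*$ is a convex partition, the sequence has no subsequence $a,b,a,b$ with $a\ne b$. Such a sequence on $z$ symbols has at most $2z-1$ runs (Davenport and Schinzel [16]). Take $z=y(T)+1$.

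(2) We use induction on $L$. The case $L=1$ is immediate, so let $L\ge2$.

Follow a path $p_1,\dots,p_{g+1}$ from the root to a terminal node, always entering a daughter with at least as many terminal descendants as the other. Let $S_h$ be the subtree at $p_h$, and let $n_h$ be its number of terminal nodes. For $h\le g$, let $H_h$ be the subtree at the other daughter of $p_h$. It has $s_h=n_h-n_{h+1}\le n_{h+1}$ terminal nodes.

Let $i\le j\le g$, and let $U$ be $S_i$ with the descendants of $p_j$ deleted. An optimal termination of $S_i$ which omits the daughters of $p_j$ is the optimal termination of $U$. One which contains them is determined by the optimal terminations of $H_i,\dots,H_j,S_{j+1}$. The number of values of this last tuple is at most one more than its number of changes. By (1),

$$y(S_i)\le y(U)+1+2\sum_{h=i}^jy(H_h)+2y(S_{j+1}).\tag{4.1}$$

Put $a=s_i+\dots+s_{j-1}$. The tree $U$ has $a+1<L$ terminal nodes. By induction, $y(U)\le a^2+a$ and $y(H_h)\le s_h^2-s_h$. Since $s_i+\dots+s_j\ge a+1$,

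$$y(S_i)\le\Big(\sum_{h=i}^{j-1}s_h\Big)^2+2\sum_{h=i}^js_h^2+2y(S_{j+1}).\tag{4.2}$$

We now average (4.2) over scales. For real $x\ge1$, let $Y(x)=y(S_h)$, where $h$ is the first index with $n_h\le x$. Then $Y=0$ on $[1,2)$ and $Y=y(T)$ on $[L,\infty)$.

For $1\le x<L$, the indices $h$ with $x<n_h\le2x$ form an interval $i,\dots,j$. It is nonempty because $n_h\le2n_{h+1}$. For this interval (4.2) reads $Y(2x)-2Y(x)\le C(x)$, where

$$C(x)=\Big(\sum_{h:\ n_h/2\le x<n_{h+1}}s_h\Big)^2+2\sum_{h:\ n_h/2\le x<n_h}s_h^2.\tag{4.3}$$

Divide by $x^2$ and integrate over $[1,L)$. The left side becomes

$$2\int_2^{2L}\frac{Y(x)}{x^2}\,dx-2\int_1^L\frac{Y(x)}{x^2}\,dx=\frac{y(T)}L.\tag{4.4}$$

On the right, expand the square and enlarge the range of integration to $(0,\infty)$. This gives $y(T)/L\le\sum_hs_hE_h$, where

$$E_h=\frac{2s_h}{n_h}+s_h\Big(\frac2{n_h}-\frac1{n_{h+1}}\Big)+2\sum_{h'>h}s_{h'}\Big(\frac2{n_h}-\frac1{n_{h'+1}}\Big)_+.\tag{4.5}$$

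Let $b=n_{h+1}/n_h\in[\tfrac12,1)$. The function $(2/n_h-1/x)_+$ is nondecreasing in $x$, so the sum over $h'$ is at most

$$\int_{n_h/2}^{n_{h+1}}\Big(\frac2{n_h}-\frac1x\Big)dx=2b-1-\ln(2b).$$

The first two terms of (4.5) total $4(1-b)-(1-b)/b$. Therefore

$$E_h\le3-\frac1b-2\ln(2b)\le1.\tag{4.6}$$

The last inequality holds because the middle expression equals 1 at $b=\tfrac12$ and has derivative $(1-2b)/b^2\le0$. Since $\sum_hs_h=L-1$, we obtain $y(T)\le L(L-1)$. ∎

### 4.2 All Weights

Let $L_u$ be the number of terminal nodes below node $u$. Let $\Lambda$ be the sum of $L_u$ over the nonterminal nodes. Equivalently, $\Lambda$ is the sum of the depths of the terminal nodes.

**Theorem 4.1**

Let $c=3$, and let $T_0$ have fixed labels and $L\ge2$ terminal nodes. Then

$$N(T_0)\le2L\Lambda.\tag{4.7}$$

**Proof**

Begin with the forest of $L$ isolated terminal nodes. Add the nonterminal nodes $u$ in nondecreasing order of $L_u$. Each addition joins the two trees rooted at the daughters of $u$. The *state* of the forest at $w\in\bar\Delta$ is the tuple of optimal terminations of its trees. Each state is taken on a convex set, and initially there is one state.

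Consider the addition of $u$. Let $K$ be the set of $w\in\bar\Delta$ at which the subtree at $u$ is terminated to the single node $u$. Ties favor this termination, so $K$ is defined by weak linear inequalities and is compact and convex.

The new state is determined by the old state and by whether $w\in K$. The number of states therefore grows by at most the number of old states which occur both inside and outside $K$. By convexity, each of these occurs on the boundary of $K$.

Choose one boundary point for each such state, and order the points as in Section 4.1. The trees of the old forest have $L$ terminal nodes in total and at most $L_u$ each. By Lemma 4.1, the old state changes at most $2L(L_u-1)$ times along the points. So there are at most $1+2L(L_u-1)\le2LL_u-1$ points. Summing over $u$ and adding the initial state gives (4.7). ∎

A tree of depth $h$ has $\Lambda\le hL$, so $N(T_0)\le2hL^2$. Conversely, Theorem 3.3 with $k=2$ and a balanced tree has $L=4r$, depth $\lceil\log_2L\rceil$, and $N(T_0)>L^2/16$. For logarithmic depth the worst case is thus quadratic, up to one logarithmic factor.

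Shallow trees arise from the quantile cuts of Gordon and Olshen [17], which are adopted in [1]. Suppose each daughter receives at most a fraction $p<1$ of its parent's training vectors, and no node is empty. With $n_1$ training vectors, the depth is then at most $\ln n_1/\ln(1/p)$.

## V. CONCLUSIONS AND SUGGESTIONS FOR FURTHER WORK

This chapter sums up the results and lists three questions which they leave open.

### 5.1 Conclusions

For a fixed number of classes, only polynomially many terminations of a given tree are ever selected as priors and losses vary. No condition on the tree shape or the class distributions is needed, and the exponent grows linearly with the number of classes. The argument rests on two properties: each optimum occupies a convex set of parameters, and the optimization can be halved with a bounded number of cases. These properties hold for every formula in Minkowski sums and hulls of unions, which is why the same argument settles Eppstein's question.

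### 5.2 Suggestions for Further Work

(1) For general $c$ we have not determined the exact exponent. It lies between $c-1$ and $\gamma(c-1)$.

(2) For three classes and unrestricted depth, our bounds on the exponent are 2 and 3. We also do not know whether the logarithmic factor is needed for balanced trees.

(3) The boxes of $T_0$ were held fixed. The splitting criterion of [1] itself depends on the priors and losses, and the number of classifiers obtained by regrowing the tree has not been considered here.

## GLOSSARY OF SYMBOLS

| Symbol | Meaning |
|---|---|
| $c$, $k$ | number of classes; number of parameters ($c-1$ for trees) |
| $w$, $\Delta$ | vector of products $\ell_i\pi_i$; open simplex |
| $m$, $L$ | numbers of nodes and of terminal nodes |
| $T_*(w)$ | smallest termination of minimum risk |
| $N$, $N'$ | number of optimal terminations with fixed and with recomputed labels |
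| $\mathrm{Sel}(F)$, $\mathrm{opt}_F$ | selections of an expression; optimal selection |
| $V$ | number of values of a tuple of functions |
| $\gamma$ | $\log_210$ |
| $\Lambda$ | sum of the depths of the terminal nodes |
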